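# The empirical content of belief-based equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-sighted players in a repeated finite game with perfect monitoring best reply to beliefs that statistical tests do not reject. We determine exactly which Borel properties of play can be forced in this way, when each test examines one player's beliefs and may depend on the game and the property. In every game, tests can force each almost-sure property of correlated equilibrium play that is insensitive to changes in $o(\sqrt t)$ of the first $t$ periods. They can force every almost-sure tail property if and only if the game satisfies a finite linear condition. When the condition fails, $\sqrt t$ cannot be improved. We also find the exact exponent that converts evidence against equilibrium into evidence against some player's beliefs. For any countable list of games and forcible properties, players who know only their own payoffs can pass the required tests.

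*JEL classification:* C72; D83

*Keywords:* Equilibrium; Testing; Calibration; Absolute continuity; Learning

## 1. Introduction

Consider short-sighted players who meet repeatedly in a finite game and observe each other's actions. Sandroni and Smorodinsky (2004) say that they are in a *belief-based equilibrium* (BBE) if:

(a) each action is a best reply to a forecast of the opponents' actions; and

(b) each player's forecasts survive a given family of tests.

Their tests are calibration tests. Building on Foster and Vohra (1997), they prove that in a game with a unique correlated equilibrium, every finite history then occurs with its Nash equilibrium frequency. They call such play *Nash-normal*, and read the result as an observational equivalence between BBE and Nash equilibrium.

Frequencies, however, are a small part of what an equilibrium predicts, and calibration is only one way to examine a belief. We allow all Borel predictions and all tests that accept true beliefs, and ask how far the equivalence goes. The difficulty is that a prediction concerns joint play, while a test has access to only one player's beliefs. A failure of the prediction must therefore be traced to a particular player.

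### 1.1. BBE and equilibrium play

Call a probability law on play paths *obedient* for a player if, under it, her action is always a best reply given the past and that action. Proposition 1 says that a Borel set of paths can be ruled out if and only if it is null under every law that is, for each player, absolutely continuous with respect to some law obedient for her. Thus unrefuted beliefs have the same observable implications as an absolute continuity assumption of the kind used in Bayesian learning (Kalai and Lehrer, 1993; Nyarko, 1994).

We then compare these implications with those of correlated equilibrium. In every game they agree on Borel properties insensitive to changes in $o(\sqrt t)$ periods (Proposition 2). Below that scale there is a dichotomy (Proposition 3). Either they agree on all Borel tail properties, or they disagree at every scale smaller than $\sqrt t$. The second case occurs even in zero-sum games with a unique equilibrium. Proposition 4 gives the finite-sample counterpart, with a sharp exponent that does not depend on the horizon.

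Several earlier results are close in spirit. Kalai et al. (1999) relate calibration to merging for one forecaster. Dawid and Vovk (1999) discuss the principle that two successful forecasters must come to agree. Nau and McCardle (1990) characterize the profiles that no correlated equilibrium uses by a one-period arbitrage against the players. Gauthier et al. (2026) construct sequential tests of equilibrium play. Alon et al. (2024) identify a single deviator from a *specified* strategy profile, whereas here only the incentives are specified. Proposition 1 resembles Kellerer's (1984) theorem that a Borel set null under all couplings is covered by marginal null sets. Its proof combines the auxiliary game of Martin (1998) with the duality between relative entropy and betting (Grünwald et al., 2024).

### 1.2. BBE and learning

Some tests cannot be passed by a forecaster who knows nothing about the data (Dekel and Feinberg, 2006; Olszewski and Sandroni, 2009). Proposition 1 shows that such tests rule out no additional Borel sets of paths. Betting tests suffice, and these can be passed by randomizing over forecasts (Sandroni, 2003; Vovk and Shafer, 2005; Shmaya, 2008).

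This yields a learning result for countable lists of games. For example, there are forecasting schemes, each using only the player's own payoffs, with the following property. In every game with rational-number payoffs and a unique, completely mixed correlated equilibrium, best replies almost surely produce a Martin-Löf random sample of Nash play. We do not claim that the schemes are computable.

Section 2 contains examples, and Sections 3 and 4 the model. Sections 5 and 6 give the main results. Section 7 treats learning. The longer proofs are in Appendix A.

## 2. Examples

**Example 1.** In matching pennies, draw the periods independently, giving each of the two matching profiles probability $\frac14+\frac18t^{-1/4}$ and each other profile $\frac14-\frac18t^{-1/4}$. The bias vanishes. So on almost every resulting path, uniform forecasts pass any given countable family of calibration tests, and play is Nash-normal. Yet the matching player's total payoff grows like $t^{3/4}$, which Nash play forbids.

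Better tests remove this discrepancy. The next one cannot be removed.

**Example 2.** Add a third row to matching pennies. The game is zero-sum, and player 1 receives:

| | $A$ | $B$ |
|---|---|---|
| $A$ | $1$ | $-1$ |
| $B$ | $-1$ | $1$ |
| $C$ | $2$ | $-4$ |

Each player's unique optimal strategy mixes $A$ and $B$ equally. Hence their product $\mu$ is the unique correlated equilibrium (Forges, 1990), and equilibrium play never uses $C$.

Let $\delta_t=t^{-2/3}$, and draw period $t$ from the distribution proportional to $\mu+\delta_t1_{(C,A)}$. Player 1 is obedient under this law: she chooses $C$ only when she is sure of column $A$. Player 2 is obedient under the law proportional to
$$\mu+\delta_t1_{(C,A)}+3\delta_t1_{(B,A)}.$$
The relative entropy between the two laws is $O(\sum_t\delta_t^2)$, which is finite. By Proposition 1 below, no tests that accept true beliefs with probability one can prevent $C$ from being played on the order of $t^{1/3}$ times.

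## 3. The basic model

### 3.1. The stage game

There are $n$ players, with finite action sets $S_i$ and payoffs $u_i:S\to\mathbb R$, where $S=\prod_iS_i$. Player $i$'s *obedience cone* $O_i$ consists of the $x\in\mathbb R_+^S$ such that
$$\sum_{s_{-i}}x(a,s_{-i})\,[u_i(a,s_{-i})-u_i(a',s_{-i})]\ge0\qquad\text{for all }a,a'\in S_i.$$
Put $O=\bigcap_iO_i$ and $\Delta_i=O_i\cap\Delta(S)$. The set of correlated equilibria is $CE=O\cap\Delta(S)$.

Let $Z$ be the set of profiles used by some correlated equilibrium. Let $Z^+\supseteq Z$ be the set of profiles that, for each $i$, are used by some element of $\Delta_i$. With $KL$ denoting relative entropy, define
$$D_i(q)=\min_{p\in\Delta_i}KL(q\|p),\qquad D(q)=\min_{p\in CE}KL(q\|p).$$
These functions are convex and lower semicontinuous. All the $D_i(q)$ are finite exactly when $q$ is supported on $Z^+$.

### 3.2. The repeated game

A law $Q$ on $S^\infty$ is specified by a distribution $q_h\in\Delta(S)$ after each finite history $h$. We write $q_t$ for the distribution that governs period $t$ along the realized path.

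Let $\mathcal P_i$ be the set of laws with $q_h\in\Delta_i$ for all $h$. These are the laws obedient for $i$. Let $\mathcal C$ be the set of laws with $q_h\in CE$ for all $h$. A Borel set $X\subseteq S^\infty$ is *equilibrium-null* if $P(X)=0$ for every $P\in\mathcal C$.

A *belief* $b_i$ assigns to each history the product $b_i(h)\in\Delta(S)$ of a mixed action $\sigma_i(h)$ and a forecast in $\Delta(S_{-i})$. It therefore defines a law $P^{b_i}$. The belief is *rational* if $\sigma_i(h)$ always uses only best replies to the forecast. In that case $b_i(h)\in\Delta_i$. Actual play is generated by the strategies $\sigma_i$, used independently.

## 4. Belief-based equilibrium

**Definition 1.** A *test of size* $\varepsilon\ge0$ for player $i$ is a Borel set $R_i$ of pairs (belief, path) such that, for every belief $b_i$,
$$P^{b_i}\{\omega:(b_i,\omega)\in R_i\}\le\varepsilon.$$
The test *rejects* $b_i$ on $\omega$ if $(b_i,\omega)\in R_i$.

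A test may inspect the whole belief, including forecasts at histories that never occur. A countable family of calibration tests forms a test of size zero (Dawid, 1982).

**Definition 2.** Given tests $R=(R_1,\dots,R_n)$, an *$R$-BBE* is a profile of rational beliefs such that, on almost every path of actual play, no belief is rejected. The tests *exclude* $X$ if, in every $R$-BBE, play lies outside $X$ almost surely. A set is *excludable* if some tests of size zero exclude it. A property *can be forced* if its complement is excludable.

**Definition 3.** A *betting test* is given by a Borel function $e(h,b,s)>0$ with $\sum_sb(s)e(h,b,s)\le1$. Its capital starts at $1$ and is multiplied by $e(h,b_i(h),s)$ when $s$ follows $h$. It rejects if a profile of believed probability zero occurs. It also rejects if the capital reaches $1/\varepsilon$ or, for $\varepsilon=0$, if the capital is unbounded.

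Under a true belief the capital is a nonnegative supermartingale. By Ville's inequality, the test has size $\varepsilon$.

## 5. What tests can exclude

**Proposition 1.** *For every finite game and every Borel set $X\subseteq S^\infty$, the following are equivalent:*

*(i) $X$ is excludable.*

*(ii) $X$ is excluded by betting tests of size zero.*

*(iii) $Q(X)=0$ for every law $Q$ such that, for each $i$, $Q\ll P_i$ for some $P_i\in\mathcal P_i$.*

*(iv) Every law $Q$ with $Q(X)=1$ satisfies $\mathbb E_Q\sum_t\sum_iD_i(q_t)=\infty$.*

*If these conditions fail, then for any tests of size zero there is an $R$-BBE in pure strategies whose play path lies in $X$.*

**Proof.** See Appendix A.

Taking $Q=P_1=\dots=P_n\in\mathcal C$ in (iii) shows that every excludable Borel set is equilibrium-null. So no tests can refine correlated equilibrium. The rest of the paper concerns the converse.

## 6. BBE and equilibrium play

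### 6.1. Long-run properties

A set of paths is *insensitive to $o(\sqrt t)$ changes* if it contains both or neither of any two paths that differ in $o(\sqrt t)$ of the first $t$ periods. Insensitivity to $O(f(t))$ changes is defined in the same way. A *tail set* is insensitive to finitely many changes.

**Proposition 2.** *In every finite game, every equilibrium-null Borel set that is insensitive to $o(\sqrt t)$ changes is excludable.*

**Proof.** See Appendix A.

For $U\subseteq S$, let $\pi_U$ be the map that deletes the coordinates in $U$.

**Definition 10.** A game has the *completion property* if, whenever $U$ is the support of a correlated equilibrium,
$$\bigcap_i\pi_UO_i=\pi_UO.$$

In words, fix nonnegative weights on the profiles outside $U$. Suppose that for each player separately, weights on $U$ can be added to make her obedient. Then some single choice of weights on $U$ must make everyone obedient. The property is a finite list of equalities between polyhedral cones. It fails in Example 2, for the weight $1_{(C,A)}$.

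**Proposition 3.** *(i) If the game has the completion property, then every equilibrium-null Borel tail set is excludable.*

*(ii) Otherwise, for every $f\ge1$ with $f(t)=o(\sqrt t)$, there is an equilibrium-null Borel set that is insensitive to $O(f(t))$ changes and is not excludable.*

**Proof.** See Appendix A.

### 6.2. Finite samples

Suppose an outsider rejects equilibrium at significance level $\varepsilon$. At what level can some player's beliefs be rejected? Define
$$\theta=\sup_\lambda\ \inf_q\ \frac{\sum_i\lambda_iD_i(q)}{D(q)}.$$
Here $\lambda$ ranges over strictly positive probability vectors, and $q$ over distributions on $Z^+$ that are not in $CE$. The ratio is zero when $D(q)=\infty$, and $\theta=\infty$ if there is no such $q$.

**Proposition 4.** *(i) Let $0<\alpha<\theta$ and $0<\varepsilon<1$. Every Borel set with probability at most $\varepsilon$ under all laws in $\mathcal C$ is excluded by betting tests of size $\varepsilon^\alpha$.*

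*(ii) Let $\alpha>\theta$. For arbitrarily small $\varepsilon>0$, there is a set determined by finitely many periods, with probability at most $\varepsilon$ under all laws in $\mathcal C$, that no tests of size $\varepsilon^\alpha$ exclude.*

*(iii) The following are equivalent: $\theta>0$; every equilibrium-null Borel set is excludable; the game has the completion property and $Z=Z^+$.*

**Proof.** See Appendix A.

### 6.3. BBE and Nash equilibrium

**Corollary 1.** *Nash normality can be forced if and only if the game has a unique correlated equilibrium $\mu$. In that case, consider the Borel properties that hold almost surely under independent draws from $\mu$.*

*(i) Those insensitive to $o(\sqrt t)$ changes can be forced. They include the law of the iterated logarithm for the count of each finite history.*

*(ii) All tail properties among them can be forced if and only if the game has the completion property.*

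*(iii) If $\mu$ has full support, all of them can be forced.*

**Proof.** If there are two correlated equilibria, alternate between them on rapidly growing blocks. This gives a law in $\mathcal C$ under which frequencies almost surely do not converge, so Nash normality cannot be forced. If $\mu$ is unique, it is a Nash equilibrium and $\mathcal C=\{\mu^\infty\}$. Now apply Propositions 2–4. With full support, the completion property is vacuous and $Z=Z^+=S$. □

**Remark.** Let the unique correlated equilibrium have support $U=\prod_iU_i$, so that $\pi_UO=\{0\}$.

The completion property holds if $U$ is what survives iterated strict dominance. Indeed, consider the earliest eliminated action used by a nonzero weight outside $U$. No weights on $U$ can make that action obedient.

On the other hand, suppose that for every $j$, each action in $U_j$ is the strict best reply to some forecast on $U_{-j}$. Then the property fails as soon as some unused action $a\notin U_i$ is a best reply to a forecast $y$ on $U_{-i}$. The weight $1_a\otimes y$ is obedient for $i$. Each other player becomes obedient after adding large multiples of the forecasts to which her actions are strict best replies.

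## 7. Universal forecasting schemes

A *forecasting scheme* draws each period's forecast at random, as a function of past play and past forecasts. The player then takes a pure best reply to the drawn forecast. Opponents do not see the current draw.

**Proposition 5.** *Fix the action sets, a countable set of checking rules, and a countable list of pairs $(G_k,X_k)$, where the Borel set $X_k$ is excludable in the game $G_k$. Each player has a forecasting scheme that depends on the actual game only through her own payoffs, such that:*

*(i) against any opponents, her forecasts are almost surely calibrated for all the rules, conditionally on each of her own actions;*

*(ii) if the game is $G_k$ and all players use their schemes, play lies outside $X_k$ almost surely.*

**Proof.** We use the minimax argument of the papers cited in Section 1.2. List player $i$'s betting tests from Proposition 1 for all the pairs $(G_k,X_k)$. Add the bets
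$$1+\eta\,C(h)\,1\{s_i=a\}\,\big(1\{s_{-i}=z\}-\beta(z)\big),$$
where $\beta$ is her forecast, $C$ is one of the rules, $a\in S_i$, $z\in S_{-i}$, and $\eta\in\{\pm\frac12,\pm\frac13,\dots\}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, bounded capital in each of these added tests implies calibration. Let $W_t$ be the sum of all the capitals, with weights $2^{-1},2^{-2},\dots$.

By compactness there is a finite set $\Gamma_t$ of full-support forecasts such that every $y\in\Delta(S_{-i})$ satisfies $y\le(1+2^{-t})\beta$ for some $\beta\in\Gamma_t$. Fix a best reply to each $\beta$. If the opponents play $y$, choosing that $\beta$ makes the expectation of $W_t$ at most $(1+2^{-t})W_{t-1}$. By the minimax theorem, some lottery over $\Gamma_t$ achieves this against every $y$. The player uses this lottery.

Then $W_t/\prod_{u\le t}(1+2^{-u})$ is a nonnegative supermartingale, so every capital is almost surely bounded. No profile of believed probability zero occurs. This proves (i). The tests constructed for Proposition 1 reject some player on every path in $X_k$ along which the beliefs are rational. This proves (ii). □

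**Corollary 2.** *Fix the action sets. There are forecasting schemes, each depending only on the player's own payoffs, with the following property. In every game with rational-number payoffs, a unique correlated equilibrium $\mu$ and the completion property, play almost surely differs in finitely many periods from a path that is Martin-Löf random for $\mu^\infty$. If $\mu$ has full support, the play path itself is almost surely Martin-Löf random.*

**Proof.** There are countably many such games, and in each $\mu$ has rational entries. The set of paths having no Martin-Löf random finite modification is a null Borel tail set. The set of non-random paths is a null Borel set. Apply Corollary 1 and Proposition 5. □

## Appendix A

We use the following standard facts.

*Chain rule.* If $Q$ and $P$ have conditional distributions $q_t$ and $p_t$, then $KL(Q\|P)=\mathbb E_Q\sum_tKL(q_t\|p_t)$. If this is finite, then $Q\ll P$.

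*Hoffman's (1952) bound.* The distance from a point to a nonempty polyhedron $\{x:Ax\le b\}$ is at most a constant times the point's largest constraint violation. The constant depends only on $A$.

*Borel determinacy* (Martin, 1975; Kechris, 1995, Theorem 20.5). Consider an infinite two-person game of perfect information with arbitrary sets of moves and a legal move at every position. If the winning set is Borel for the product of the discrete topologies, one player has a winning strategy.

We also use an elementary observation. Let $p^*$ minimize $KL(q\|p)$ over a compact convex set, with finite value. Put $e=q/p^*$ on the support of $q$ and $e=0$ elsewhere. Differentiating along the segment from $p^*$ to $p$ gives
$$p\cdot e\le1\ \text{ for every }p\text{ in the set},\qquad q\cdot\log e=KL(q\|p^*).\tag{A.1}$$

**Lemma 1.** *Let $R_i$ be tests of size $\varepsilon$, and let $P_i\in\mathcal P_i$. There are Borel sets $Y_i$ with $P_i(Y_i)\le\varepsilon$ such that every path outside $\bigcup_iY_i$ is the play path of an $R$-BBE in pure strategies.*

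**Proof.** Let $p_h\in\Delta_i$ be the conditional distributions of $P_i$. Independently for each history $h$, draw an action $a_h$ from the $S_i$-marginal of $p_h$. Put $b_i(h)=p_h(\,\cdot\mid s_i=a_h)$. This is a rational belief with a pure strategy.

Now draw $\omega$ from $P^{b_i}$. A path meets each history at most once, so the marginal law of $\omega$ is $P_i$. With probability at least $1-\varepsilon$, the strategy agrees with $\omega$ along $\omega$ and $b_i$ is not rejected on $\omega$. Let $Y_i$ be the set of $\omega$ given which this event has conditional probability zero. Then $P_i(Y_i)\le\varepsilon$.

For $\omega\notin\bigcup_iY_i$, choose such a belief for each player. The strategies generate $\omega$, and no belief is rejected there. □

Fix a strictly positive probability vector $\lambda$. Put $c=\sum_i\lambda_iD_i$ and
$$I(X)=\inf\Big\{\mathbb E_Q\sum_tc(q_t):Q(X)=1\Big\},$$
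with $\inf\emptyset=\infty$. A *stake* against $i$ is a function $e:S\to(0,\infty)$ with $p\cdot e\le1$ for all $p\in\Delta_i$. Given a stake after each history, let $K_i(h)$ be the product of the stakes' realized values along $h$.

**Lemma 2.** *Let $X$ be Borel and $0<x<I(X)$. There are stakes, bounded by a constant depending only on the game, such that every path in $X\cap(Z^+)^\infty$ has a prefix $h$ with*
$$\sum_i\lambda_i\log K_i(h)\ge x.$$

**Proof.** For $\varphi:Z^+\to[0,\infty]$, using $0\cdot\infty=0$, define
$$\rho(\varphi)=\min_{q\in\Delta(Z^+)}\,[\,q\cdot\varphi+c(q)\,].$$
We have $\rho(0)=0$ and $\rho(\varphi+\delta)=\rho(\varphi)+\delta$. By compactness and lower semicontinuity, $\varphi_k\uparrow\varphi$ implies $\rho(\varphi_k)\uparrow\rho(\varphi)$.

*Step 1: one period.* We claim that for finite $\varphi$ and $\delta>0$ there are stakes $e_i$ with
$$\varphi(s)+\sum_i\lambda_i\log e_i(s)\ge\rho(\varphi)-\delta\qquad\text{for all }s\in Z^+.\tag{A.2}$$
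Let $E_i$ be the set of nonnegative functions $g$ that vanish outside $Z^+$ and satisfy $p\cdot g\le1$ for all $p\in\Delta_i$. It is convex. It is compact because each profile in $Z^+$ is used by some $p\in\Delta_i$.

Put $\kappa=e^{-\delta}$. The function
$$q\cdot\varphi+\sum_i\lambda_i\,q\cdot\log(\kappa g_i+1-\kappa)$$
is linear in $q\in\Delta(Z^+)$, and concave and continuous in $(g_i)\in\prod_iE_i$. By (A.1), its maximum over $(g_i)$ is at least $q\cdot\varphi+c(q)-\delta$. The minimax theorem gives (A.2), with $e_i=\kappa g_i+1-\kappa$.

*Step 2: an auxiliary game.* Choose an initial budget $v_\emptyset$ with $x<v_\emptyset<I(X)$. When the budget is $v$, Proposer announces some $\varphi$ with $\rho(\varphi)\le v$. Chooser then selects $s\in Z^+$ with $\varphi(s)<\infty$, and the budget becomes $\varphi(s)$. Proposer wins if the sequence of selected profiles lies in $X$. Both always have legal moves and the winning set is Borel, so the game is determined.

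Suppose Proposer has a winning strategy. After each history, draw the next profile from a distribution $q_h$ attaining $\rho$ at his announcement. The draws are almost surely legal moves for Chooser, so the resulting law satisfies $Q(X)=1$. The expected new budget plus $c(q_h)$ never exceeds the old budget. Since budgets are nonnegative, $\mathbb E_Q\sum_tc(q_t)\le v_\emptyset<I(X)$, a contradiction. Hence Chooser has a winning strategy $\tau$.

*Step 3: stakes from $\tau$.* Choose $\delta_t>0$ with $2\sum_t\delta_t<v_\emptyset-x$. We recursively declare certain histories *live*, starting with the empty one. To each live history $h$ we attach a position that is consistent with $\tau$ and whose selected profiles are $h$. Let $v_h$ be its budget.

Let $h$ be live, of length $t$. For $s\in Z^+$, let $A(s)$ be the set of values $\varphi(s)$ over the legal announcements $\varphi$ to which $\tau$ answers $s$. Put $w(s)=\sup A(s)$, and $w(s)=0$ if $A(s)$ is empty.

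We claim that $\rho(w)\ge v_h$. Otherwise $w+\delta$ would be legal for some $\delta>0$. The answer $s$ of $\tau$ would then satisfy $w(s)<\infty$ and $w(s)+\delta\in A(s)$, which is impossible.

Put $v_{hs}=0$ when $A(s)$ is empty, and call $hs$ *stopped*. For the other $s$, continuity from below lets us choose $v_{hs}\in A(s)$ so that
$$\rho\big((v_{hs})_s\big)\ge v_h-\delta_t.$$
Declare these histories live, and extend the position by an announcement that yields the answer $s$ and the budget $v_{hs}$.

By (A.2) there are stakes at $h$ with
$$v_{hs}+\sum_i\lambda_i\log e_i(s)\ge v_h-2\delta_t\qquad\text{for all }s\in Z^+.$$
At histories that are not live, use the stake $1$. Summing along a stopped history gives $\sum_i\lambda_i\log K_i\ge x$.

A path whose prefixes are all live comes from a play consistent with $\tau$, so it lies outside $X$. Every path in $X\cap(Z^+)^\infty$ therefore has a stopped prefix. □

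Stakes $e_{i,h}$ define a betting test by
$$e(h,b,s)=\frac{e_{i,h}(s)}{\max\{1,\ b\cdot e_{i,h}\}}.$$
Under rational beliefs its capital is exactly $K_i$. Also, a profile outside $Z^+$ has probability zero under every rational belief of some player, and so causes a rejection. Lemma 2 therefore gives:
$$\text{if }0<x<I(X),\text{ then betting tests of size }e^{-x}\text{ exclude }X.\tag{A.3}$$

**Proof of Proposition 1.** Clearly (ii) implies (i).

Suppose (iii) fails, so that $Q(X)>0$ and $Q\ll P_i\in\mathcal P_i$ for all $i$. For any tests of size zero, the sets $Y_i$ of Lemma 1 are $Q$-null. Some path in $X$ lies outside all of them. This proves that (i) implies (iii), and also proves the final assertion.

Suppose (iv) fails for $Q$. After each history, choose the element of $\Delta_i$ that attains $D_i(q_h)$. This defines $P_i\in\mathcal P_i$ with $KL(Q\|P_i)<\infty$. So (iii) fails.

Finally assume (iv), that is, $I(X)=\infty$. Apply Lemma 2 with $x=k\log4$ to obtain capitals $K_i^k$ for $k\ge1$. The sum $K_i=\sum_k2^{-k}K_i^k$ is finite, and it is again generated by stakes, since its one-period ratios are convex combinations of stakes. On a path in $X\cap(Z^+)^\infty$, for every $k$ some $K_i$ reaches $2^k$. Hence some $K_i$ is unbounded. This proves (ii). □

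**Proof of Proposition 2.** Suppose $X$ is insensitive to $o(\sqrt t)$ changes and is not excludable. By Proposition 1 there is a law $Q$ with
$$Q(X)=1,\qquad\mathbb E_Q\sum_t\sum_iD_i(q_t)<\infty.\tag{A.4}$$
Let $\mu_t\in CE$ be nearest to $q_t$, and put $d_t=\|q_t-\mu_t\|_1$. Hoffman's bound and Pinsker's inequality give $d_t^2\le C\sum_iD_i(q_t)$. Thus $\sum_td_t^2<\infty$ almost surely. By Cauchy–Schwarz, $\sum_{u\le t}d_u=o(\sqrt t)$.

Generate $\omega$ from $Q$ together with a second path $\omega'$, coupling $q_t$ and $\mu_t$ maximally in each period. By Lévy's conditional Borel–Cantelli lemma, the paths almost surely differ in $o(\sqrt t)$ of the first $t$ periods. So $\omega'\in X$ almost surely.

Given its own past, each profile of $\omega'$ is drawn from a mixture of correlated equilibria. Its law is therefore in $\mathcal C$, and $X$ is not equilibrium-null. □

For nonnegative vectors, write $H^2(q,p)=\sum_s(\sqrt{q(s)}-\sqrt{p(s)})^2$. Write $H^2(q,A)$ for the minimum over a closed set $A$. For distributions, $H^2(q,p)$ is at most each of $KL(q\|p)$ and $\|q-p\|_1$.

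**Lemma 3.** *Under the completion property there is a constant $C$ such that*
$$H^2(q,CE)\le C\sum_iD_i(q)\qquad\text{for all }q\in\Delta(S).$$

**Proof.** We prove a statement about arbitrary polyhedral cones $O_i\subseteq\mathbb R_+^S$ with intersection $O$. If $\bigcap_i\pi_UO_i=\pi_UO$ for the support $U$ of every nonzero element of $O$, then
$$H^2(q,O)\le C\sum_iH^2(q,O_i)\qquad\text{for all }q\in\mathbb R_+^S.\tag{A.5}$$
This suffices, since normalizing the nearest point of $O$ at most doubles its $H$-distance from a distribution $q$. If that point is zero, any correlated equilibrium will do.

We use induction on $|S|$, the empty case being trivial. Suppose (A.5) fails. By homogeneity there are $q^k\in\Delta(S)$ with
$$H^2(q^k,O)>k\varepsilon_k^2,\qquad\text{where }\varepsilon_k^2=\sum_iH^2(q^k,O_i).$$
Since $H^2(q^k,O)\le1$, we have $\varepsilon_k\to0$. Along a subsequence, $q^k\to\nu\in O$. Let $U$ be the support of $\nu$.

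The cones $\pi_UO_i$ are polyhedral and have intersection $\pi_UO$. They inherit the hypothesis. Indeed, if $p\in O$ and $\pi_Up$ has support $U'$, then $p+\nu\in O$ has support $U\cup U'$, and the hypothesis for $U\cup U'$ is the required equality. By induction there are $x^k\in\pi_UO$ with
$$H^2(\pi_Uq^k,x^k)=O(\varepsilon_k^2).$$

On bounded sets, $\ell^1$-distance is at most a constant times $H$. So $q^k$ violates the linear system "$p\in O$, $\pi_Up=x^k$" by $O(\varepsilon_k)$. This system is feasible. Hoffman's bound gives a solution $p^k$ with $\|p^k-q^k\|_1=O(\varepsilon_k)$.

On $U$, the coordinates of $q^k$ are bounded away from zero, so they contribute $O(\varepsilon_k^2)$ to $H^2(q^k,p^k)$. Outside $U$, the contribution is $H^2(\pi_Uq^k,x^k)=O(\varepsilon_k^2)$. This contradicts the choice of $q^k$. □

**Lemma 4.** *There is a constant $C$ such that $D(q)\le C\,H^2(q,CE)$ for every distribution $q$ supported on $Z$.*

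**Proof.** Let $\mu\in CE$ attain $\varepsilon=H^2(q,CE)$. We may assume $0<\varepsilon\le2$. Fix $\mu_0\in CE$ with support $Z$, and put $\mu'=(\mu+\varepsilon\mu_0)/(1+\varepsilon)\in CE$. For a constant $c_0>0$, the following hold coordinatewise on $Z$:
$$\mu'\ge c_0(\mu+\varepsilon),\qquad|\mu'-\mu|\le\varepsilon,\qquad(q-\mu)^2\le8(\mu+\varepsilon)(\sqrt q-\sqrt\mu)^2.$$
The last follows from $\sqrt q+\sqrt\mu\le2\sqrt\mu+\sqrt\varepsilon$. Hence $KL(q\|\mu')\le\sum_Z(q-\mu')^2/\mu'\le C\varepsilon$. □

**Proof of Proposition 3.** (i) Let $X$ be a Borel tail set that is not excludable, and take $Q$ as in (A.4). Put $\varepsilon_t=H^2(q_t,CE)$. By Lemma 3, $\mathbb E_Q\sum_t\varepsilon_t<\infty$.

Let $q'_t$ be $q_t$ conditioned on $Z$, or $\mu_0$ if $q_t(Z)=0$. We have $q_t(S\setminus Z)\le\varepsilon_t$, so $\|q_t-q'_t\|_1\le2\varepsilon_t$. The triangle inequality for $H$ and Lemma 4 give $D(q'_t)\le C\varepsilon_t$.

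Generate a second path $\omega'$ by coupling $q_t$ and $q'_t$ maximally. It differs from $\omega$ in finitely many periods almost surely. Its law $Q'$ therefore satisfies $Q'(X)=1$.

The conditional distributions of $Q'$ are averages of the $q'_t$. By convexity of $D$ and the chain rule, $KL(Q'\|P)<\infty$ for some $P\in\mathcal C$. Hence $P(X)>0$.

(ii) Take $\nu\in CE$ with support $U$, and $x\in\bigcap_i\pi_UO_i$ with $x\notin\pi_UO$. Extend $x$ by zero on $U$. Choose $\xi_i\ge0$, supported on $U$, with $x+\xi_i\in O_i$.

Let $N_t$ be the vector that counts the profiles outside $U$ in the first $t$ periods. Define
$$X=\left\{\limsup_t\frac{\operatorname{dist}(N_t,\pi_UO)}{f(t)+\|N_t\|_1^{2/3}}=\infty\right\}.$$
This Borel set is insensitive to $O(f(t))$ changes.

Under a law in $\mathcal C$, the vector $\Lambda_t=\sum_{u\le t}\pi_Uq_u$ lies in the cone $\pi_UO$. The difference $N_t-\Lambda_t$ is a martingale with bounded increments and accumulated conditional variance at most $\|\Lambda_t\|_1$. The martingale strong law gives, almost surely,
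$$\|N_t-\Lambda_t\|_1=O(1+\|\Lambda_t\|_1^{2/3})=O(1+\|N_t\|_1^{2/3}).$$
So $X$ is equilibrium-null.

Now choose increasing times $t_k$ with $f(t_k)\le4^{-k}\sqrt{t_k}$, and set
$$\delta_t=\sum_{k\ge1}2^{-k}t_k^{-1/2}\,1\{t\le t_k\},\qquad A_t=\sum_{u\le t}\delta_u.$$
Then $\sum_t\delta_t^2\le1$ and $A_{t_k}\ge2^kf(t_k)$. Let $Q$ draw the periods independently, with $q_t$ proportional to $\nu+\delta_tx$. By the strong law, $N_t/A_t\to x$ almost surely. Hence $Q(X)=1$.

The distribution $p_{i,t}$ proportional to $\nu+\delta_t(x+\xi_i)$ belongs to $\Delta_i$. It has the same support as $q_t$, and there $q_t/p_{i,t}=1+O(\delta_t)$. Thus $D_i(q_t)=O(\delta_t^2)$. Condition (iv) of Proposition 1 fails, so $X$ is not excludable. □

**Proof of Proposition 4.** (i) Choose $\alpha'$ with $\alpha<\alpha'<\theta$, and choose $\lambda$ such that $c(q)\ge\alpha'D(q)$ for all $q$. Suppose $Q(X)=1$. Let $P\in\mathcal C$ attain $D(q_h)$ after each history. Then
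$$\mathbb E_Q\sum_tc(q_t)\ge\alpha'KL(Q\|P)\ge\alpha'\log\frac1{P(X)}\ge\alpha'\log\frac1\varepsilon.\tag{A.6}$$
So $I(X)>\alpha\log(1/\varepsilon)$, and (A.3) applies.

(ii) First suppose that $z\in Z^+\setminus Z$, so that $\theta=0$. The set $X=\{s_1=z\}$ is equilibrium-null. Let $Q$ play $z$ and then repeat a correlated equilibrium. Let $P_i\in\mathcal P_i$ give $z$ positive probability in the first period and then repeat the same equilibrium. Then $Q\le CP_i$ for a constant $C$. By Lemma 1, tests of size less than $1/(nC)$ do not exclude $X$.

Now suppose $Z=Z^+$. Consider the vectors $(D_i(q)/D(q))_i\in[0,1]^n$, for $q$ as in the definition of $\theta$. Some convex combination of them has all coordinates below $\alpha$. Otherwise a separating hyperplane, perturbed to have strictly positive weights, would give $\theta\ge\alpha$. So there are finitely many distributions $q^k$ and weights $w_k>0$ with
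$$\sum_kw_kD(q^k)=1,\qquad\sum_kw_kD_i(q^k)<\alpha\quad\text{for every }i.$$

Let $Q_T$ draw independently from $q^k$ during a $k$th block of $\lfloor w_kT\rfloor$ periods, and from a correlated equilibrium after the last block. Let $X_T$ be the event that each block uses only the support of its $q^k$ and has empirical distribution within $T^{-1/3}$ of $q^k$. Then $Q_T(X_T)\to1$.

Apply (A.1) to $q^k$ and $CE$, and multiply the resulting functions along the blocks. The product has expectation at most $1$ under every law in $\mathcal C$. On $X_T$ it is at least $e^{T-o(T)}$. Thus $X_T$ has probability at most $\varepsilon_T=e^{-T+o(T)}$ under all these laws.

Let $P_i\in\mathcal P_i$ use the distribution attaining $D_i(q^k)$ in block $k$, and agree with $Q_T$ after the last block. On $X_T$,
$$\frac{dQ_T}{dP_i}\le\exp\Big(T\sum_kw_kD_i(q^k)+o(T)\Big).$$
For tests of size $\varepsilon_T^\alpha$, the sets of Lemma 1 therefore satisfy $Q_T(X_T\cap Y_i)\to0$, uniformly over the tests. For large $T$, they cannot cover $X_T$.

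(iii) If $\theta>0$, then (A.6) gives $I(X)=\infty$ for every equilibrium-null Borel set $X$. Such a set is excludable by Proposition 1.

If all such sets are excludable, Proposition 3 gives the completion property, and the first case of (ii) gives $Z=Z^+$.

Finally, under these two conditions, Lemmas 3 and 4 give $D(q)\le C\sum_iD_i(q)$ for every $q$ supported on $Z^+$. Hence $\theta>0$. □
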